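# A cube-root law for optimality certificates in least quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many branch-and-bound nodes are needed to certify optimality in the Bertsimas–Mazumder formulation of Least Quantile of Squares regression. We assume a fixed number $p\ge2$ of coefficients including an intercept, Gaussian covariates, independent errors with a smooth symmetric strictly unimodal density, a fixed quantile level, a fixed bounding box and an optimal warm start. With probability tending to one, the smallest tree has $n^{(p+1)/3}$ nodes, even if branching on arbitrary hyperplanes in the coefficients is allowed. We then add, at every node, all inequalities that involve at most $k$ observations and are valid without the cardinality constraint. The size falls to $n^{p/3}$ for $k=1$ and to $n^{(p-2)/3}$ for $k=2$, and it stays at $n^{(p-2)/3}$ for every larger fixed $k$. Such cuts therefore save a factor of $n$ and no more. We also find the corresponding sizes for every relative optimality gap up to $1/2$.

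## 1. Introduction

Suppose we observe $(x_i,y_i)$, $i=1,\dots,n$, from the linear model
$$y_i=x_i'\beta_0+e_i,$$
where the first entry of $x_i\in\mathbb R^p$ equals one. Write $r_i(\beta)=y_i-x_i'\beta$, and let $|r_{(q)}(\beta)|$ be the $q$th smallest absolute residual. The Least Quantile of Squares (LQS) estimator [Rousseeuw (1984)] minimizes $|r_{(q)}(\beta)|$. When $q$ is about $n/2$, it is the Least Median of Squares (LMS) estimator.

Bertsimas and Mazumder (2014), henceforth BM, cast LQS as a Mixed Integer Optimization (MIO) problem. In their experiments the solver finds the optimal value early and spends most of its time proving that this value is optimal. We ask how long that proof must be, and how much stronger relaxations can shorten it.

### Related work

Agulló (1997) gives a branch-and-bound algorithm for LMS. Erickson, Har-Peled and Mount (2006) solve LMS in time $O(n^p\log n)$ and give conditional worst-case lower bounds. Puerto and Torrejon (2024) propose other LQS formulations and report computational gains over BM.

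The closest results on tree size concern penalized least trimmed squares. Meng, Gómez and Mazumder (2026) encode a hyperplane arrangement in the formulation and obtain $O(n^{p+1})$ nodes in the worst case. Xu, Fattahi, Gómez and Küçükyavuz (2026) extend this to robust single-index models. Lauer (2018) raises the question of the average complexity of branch and bound for related estimation problems. We know of no published matching bounds for LQS trees on random data.

### Related approaches in optimization and probability

For a smooth objective, first-order bounding schemes leave about $\varepsilon^{-p/2}$ boxes around a minimizer at tolerance $\varepsilon$. This is the cluster effect of Du and Kearfott (1994); see also Wechsung, Schaber and Barton (2014). Our volume counting follows that idea. The LQS objective, however, is rough below the $n^{-1/3}$ scale of Kim and Pollard (1990), and we allow zero tolerance and cells of any convex shape.

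The strength of sparse inequalities was studied by Dey, Molinaro and Wang (2015). Pairwise incompatibility constraints were used in robust fitting by Enqvist, Josephson and Kahl (2009). Our analysis of them borrows the link between matchings and the discrepancy of curves from up-right matching [Shor (1986)]. The resampling argument in Section 3 is in the spirit of the isolation arguments of Beier and Vöcking (2006).

### What this paper is about

We study the *smallest* tree that certifies a given gap, so our lower bounds do not depend on the rules for choosing nodes and branchings, or on the warm start. We count nodes, not running time. The results concern the random model of Section 2, with $p$ fixed.

### Contributions

Up to logarithmic factors, and with probability tending to one, we prove the following.

1. The BM formulation has an exact certificate with $n^{(p+1)/3}$ nodes that uses only its own branchings. Hyperplane branching does not give a smaller one.
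2. Cuts on single observations reduce the size to $n^{p/3}$. Adding cuts that forbid incompatible pairs of observations reduces it to $n^{(p-2)/3}$.
3. With all cuts on at most $k$ observations that are valid without the cardinality constraint, $k^{-p}n^{(p-2)/3}$ nodes are still needed.

### Structure of the paper

Section 2 defines certificates and states the main theorem. Section 3 describes the nearly optimal coefficients. Section 4 constructs small certificates, and Section 5 proves the lower bounds. Section 6 concludes.

## 2. The formulation and its certificates

Let $B\subset\mathbb R^p$ be a closed axis-parallel cube, which plays the role of the bounding box in Section 5.5 of BM. Their formulation, with the signs of their display (2.8), is
$$
\begin{aligned}
\text{minimize}\quad&\gamma\\
\text{subject to}\quad&\textstyle\sum_i z_i=q,\qquad \beta\in B,\\
&r_i^+-r_i^-=y_i-x_i'\beta,\qquad r_i^++r_i^--\gamma=\mu_i-\bar\mu_i,\\
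&r_i^+,r_i^-,\mu_i,\bar\mu_i\ge0,\qquad \bar\mu_i\le\gamma,\qquad z_i\in\{0,1\},\\
&(r_i^+,r_i^-),\ (\mu_i,\bar\mu_i),\ (z_i,\mu_i):\ \text{SOS-1},\qquad i=1,\dots,n.
\end{aligned}\tag{2.1}
$$
An SOS-1 constraint requires one member of the pair to vanish. Thus $z_i=1$ forces $\mu_i=0$, which forces $|r_i(\beta)|\le\gamma$. We write $w_i=(z_i,r_i^+,r_i^-,\mu_i,\bar\mu_i)$ for the variables of observation $i$.

Let $\gamma^*$ be the optimal value. For a relative gap $\varepsilon\in[0,1/2]$, which may depend on $n$, put $\Gamma=(1-\varepsilon)\gamma^*$.

A tree may branch in three ways:

- on $z_i=0$ or $z_i=1$;
- on which member of an SOS-1 pair vanishes;
- on $a'\beta+b\gamma\le d$ or $a'\beta+b\gamma\ge d$, for any $a,b,d$.

**Definition 1.** For a node $v$, let $X(v)$ be the set of points with $\gamma<\Gamma$ that satisfy the branching constraints of $v$ and all constraints of (2.1) except $\sum_i z_i=q$. A *$k$-cut* at $v$ is a linear inequality that is valid on $X(v)$ and involves only $\beta$, $\gamma$ and at most $k$ of the blocks $w_i$.

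**Definition 2.** The *level-$k$ relaxation* at $v$ is obtained from (2.1) by dropping the SOS-1 constraints, allowing $z\in[0,1]^n$, and adding the branching constraints and all $k$-cuts. The node is *closed* if this relaxation has no point with $\gamma<\Gamma$. We denote by $T_k$ the least number of nodes in a tree whose leaves are all closed.

Level 0 includes plain branch and bound on (2.1). Level 1 includes fixing indicators by bound propagation, Big-M constants recomputed at each node, and the convex hull of each observation's disjunction. By Helly's theorem, level $p+1$ includes every combinatorial Benders cut [Codato and Fischetti (2006)] that forbids a set of observations whose Chebyshev fit has value at least $\Gamma$. At level $n$ the root is closed, because $\sum_i z_i\le q-1$ is an $n$-cut.

**Model.** Fix $p\ge2$, the cube $B$, and $\beta_0$ in its interior. Let $q/n\to\tau\in(0,1)$. The observations are i.i.d., with $x_i=(1,u_i)$ and $u_i\sim N(0,I_{p-1})$. The errors are independent of the covariates. Their density $f$ is even and continuously differentiable, with $f'$ bounded and $f'<0$ on $(0,\infty)$. Normal errors, Student errors and finite mixtures of centered normals qualify.

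Put $L=\log n$. The positive constants $c,C$ depend only on the model and may change from line to line, and $n$ is always large. We write $a\lesssim b$ if $a\le L^Cb$, and $a\approx b$ if $a\lesssim b\lesssim a$.

**Theorem 2.1.** *Under this model, let $\bar\varepsilon=\max(\varepsilon,n^{-2/3})$. With probability tending to one:*

*(a) $T_0\approx n\,\bar\varepsilon^{\,1-p/2}$. The upper bound is attained with SOS-1 branchings alone and no cuts.*

*(b) $T_1\approx\bar\varepsilon^{\,-p/2}$.*

*(c) For all $k\ge2$,*
$$1+\frac{\bar\varepsilon^{\,-(p+1)/2}}{k^p\,n}\ \lesssim\ T_k\ \le\ T_2\ \lesssim\ 1+\frac{\bar\varepsilon^{\,-(p+1)/2}}{n}.$$
*The upper bound uses only cuts of the forms $z_i\le0$ and $z_i+z_{i'}\le1$.*

*In particular, for $\varepsilon=0$ and every fixed $k\ge2$,*
$$T_0\approx n^{(p+1)/3},\qquad T_1\approx n^{p/3},\qquad T_k\approx n^{(p-2)/3}.$$

## 3. Properties of the LQS objective for random datasets

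After a translation, we may assume $\beta_0=0$, so that $y_i=e_i$. Define $t_0$ by $P(|e_1|\le t_0)=\tau$, and put $\rho_n=(L/n)^{1/3}$. Let
$$N(\beta,t)=\#\{i:|r_i(\beta)|\le t\},\qquad D_\varepsilon(\beta)=q-\#\{i:|r_i(\beta)|<\Gamma\}.$$
The *deficit* $D_\varepsilon(\beta)$ counts the inliers that $\beta$ lacks in order to beat $\Gamma$. On $B$ we have $D_\varepsilon\ge D_0\ge1$.

### 3.1. Uniform counting estimates

We use the relative deviation inequality of Vapnik and Chervonenkis [see Boucheron, Bousquet and Lugosi (2005), Theorem 5.1]. For a fixed class of finite VC dimension, with probability at least $1-1/n$, every set $A$ in the class and every $m\le n$ satisfy
$$\big|\#\{i\le m:(x_i,y_i)\in A\}-mP(A)\big|\le C\big(\sqrt{mP(A)L}+L\big).\tag{3.1}$$
We apply it to Boolean combinations of at most ten polynomial inequalities of degree at most two.

**Lemma 3.1.** *There is an event $\mathcal E$, of probability tending to one, on which (3.1) and the following hold.*

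*(a) All $\|x_i\|\le L$, and $|\gamma^*-t_0|\le t_0/10$. No $(\beta,\gamma)$ satisfies $|r_i(\beta)|=\gamma$ for more than $p+1$ indices.*

*(b) For $a\in\mathbb R$ and $m\le n$, a ball of radius $s$ meets at most $C(ms+L)$ of the hyperplanes $\{r_i=a\}$, $i\le m$. Two points of $B$ at distance at least $CL/m$ are strictly separated by some $\{r_i=0\}$, $i\le m$.*

*(c) For $\beta\in B$ and $0\le t<t'\le2t_0$,*
$$cn(t'-t)-CL\le N(\beta,t')-N(\beta,t)\le Cn(t'-t)+CL.$$

*(d) For $\beta,\tilde\beta\in B$ and $t\in[t_0/4,2t_0]$,*
$$\#\{i:|r_i(\tilde\beta)|\le t<|r_i(\beta)|\}\ge cn\|\beta-\tilde\beta\|-CL.$$

*(e) For $\beta\in B$,*
$$cn\|\beta\|^2-Cn\rho_n^2\le D_0(\beta)\le Cn(\|\beta\|^2+\rho_n^2).$$

**Proof.** Let $G_t(a)=P(|e_1-a|\le t)$. This function is even and strictly decreasing in $|a|$, and $G_t''(0)=2f'(t)<0$. Hence, uniformly for $t\in[t_0/4,2t_0]$ and $\beta\in B$,
$$|G_t'(a)|\le C|a|,\qquad c\|\beta\|^2\le G_t(0)-EG_t(x_1'\beta)\le C\|\beta\|^2.\tag{3.2}$$

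Part (a). The first claim follows from Gaussian tails. The second follows from (3.2) and the uniform convergence of $N(\beta,t)/n$ to $EG_t(x_1'\beta)$. For the third, $p+2$ equations $y_i=x_i'\beta\pm\gamma$ in $p+1$ unknowns are almost surely inconsistent.

Parts (b)–(d). The density $f$ is bounded above, and bounded below on compact sets. Moreover, $P(|x_1'v|\ge c,\ \|x_1\|\le C)\ge c$ for every unit vector $v$. For one observation, the four events being counted therefore have probability, respectively, at most $Cs$, at least $c$ times the distance, of order $t'-t$, and at least $c\|\beta-\tilde\beta\|$. Apply (3.1).

Part (e). The two set differences of $\{|y-x'\beta|\le t\}$ and $\{|y|\le t\}$ have probability at most $C\|\beta\|$. By (3.1), $N(\beta,t)-N(0,t)$ is within
$$Cn\big(\|\beta\|^{1/2}\rho_n^{3/2}+\rho_n^3\big)\le\eta n\|\beta\|^2+C_\eta n\rho_n^2$$
of its mean, for any fixed $\eta>0$. With (3.2), this gives
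$$cn\|\beta\|^2-Cn\rho_n^2\le N(0,\gamma^*)-N(\beta,\gamma^*)\le Cn(\|\beta\|^2+\rho_n^2).$$
Taking $\beta$ optimal shows that $N(0,\gamma^*)\ge q-Cn\rho_n^2$. By (a), $N(\cdot,\gamma^*)$ is within $p+1$ of $q-D_0$, and in particular is at most $q+p$ on $B$. The claim follows. ∎

### 3.2. Nearly optimal coefficients

For $j\ge1$, define
$$W_j=\{\beta\in B:D_\varepsilon(\beta)\le j\},\qquad R_j=\min\big(j,\sqrt{n/j}\big),\qquad s_j=\frac{jR_j}{n}.$$
Lemma 3.1(e) cannot confine $W_j$ to a ball of radius smaller than $n^{-1/3}$. Exact certificates require the following finer statement.

**Theorem 3.2.** *With probability tending to one, every $W_j$ can be covered by $L^C$ balls of radius $s_j$. Moreover, $W_j$ is empty unless $j\gtrsim n\varepsilon$.*

**Proof.** Lemma 3.1(c) gives $D_\varepsilon\ge\max(1,cn\varepsilon-CL)$, which proves the second claim. For the first we may take $\varepsilon=0$. If $j\ge n^{1/3}/(2L)$, it follows from Lemma 3.1(e). By monotonicity of $W_j$, it remains to treat powers of two in $[L,n^{1/3}/L]$. We show that a nearly optimal location can be made optimal by a change of the data that costs only a constant factor in probability.

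Put $s=j^2L/n$. Consider grid points $(o,t)\in s\mathbb Z^{p+1}$ with $\|o\|\le C\rho_n$ and $|t-t_0|\le t_0/5$. Let $E_{o,t}$ be the event that $\mathcal E$ holds, $|\gamma^*-t|\le s$, and some $\beta\in W_j$ has $\|\beta-o\|\le\sqrt p\,s$.

*The change of the data.* Put $a=1+2\sqrt p$ and define the disjoint sets
$$A_1=\{\|x\|\le2,\ t-2as\le|y-x'o|\le t-as\},$$
$$A_2=\{|y|\le t_0/2\},\qquad A_3=\{|y|\ge2t_0\}.$$
Their probabilities satisfy $\pi_1\ge cs$ and $\pi_2,\pi_3\ge c$. Choose uniformly $3j$ observations in $A_2$ and $j$ observations in $A_3$. Replace them by $4j$ independent draws from $P(\cdot\mid A_1)$.

For such a draw, let $\sigma=\operatorname{sgn}(y-x'o)$. Since $f$ is even, the law of $\sigma x$ is within $o(1)$, in total variation, of a fixed symmetric law that gives no mass to hyperplanes through the origin. So for a large constant $\Lambda$, every unit vector $v$ satisfies
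$$P\big(\sigma x'v\ge-(2a+1)/\Lambda\big)\le9/16.$$
By the uniform law of large numbers for half-spaces, with probability at least $1/2$ none of these half-spaces contains more than $5j/2$ of the new vectors $\sigma x$. Assume that this holds, together with $E_{o,t}$.

*The new optimum.* At $(\beta,\gamma^*)$, all new points are inliers and the points removed from $A_3$ were outliers. The number of inliers is now at least $(q-j)-3j+4j=q$. Hence every new optimal solution $(\tilde\beta,\tilde\gamma)$ has $\tilde\gamma\le\gamma^*$.

In the old sample, $N(\tilde\beta,\tilde\gamma)\ge q-4j$. Lemma 3.1(c) and (e) then give
$$\gamma^*-\tilde\gamma\le Cj/n\le s,\qquad\|\tilde\beta\|\le C\rho_n.$$
In particular, the $3j$ points removed from $A_2$ were inliers at $(\tilde\beta,\tilde\gamma)$. Since $N(\tilde\beta,\tilde\gamma)\le q+p$, at least $3j-p>5j/2$ new points are inliers there. Each of them satisfies $\sigma x'(\tilde\beta-o)\ge-(2a+1)s$. It follows that $\|\tilde\beta-o\|\le\Lambda s$.

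The new sample therefore belongs to the event $F_{o,t}$ that all optimal solutions lie within $(\Lambda+2)s$ of $(o,t)$.

*The cost in probability.* Let $n_1,n_2,n_3$ be the old counts in $A_1,A_2,A_3$. Given its own counts, the new sample has the same conditional law as an i.i.d. sample. The ratio of the multinomial probability of the old counts to that of the new counts is at most
$$\Big(\frac{n_1+4j}{n\pi_1}\Big)^{4j}\Big(\frac{n\pi_2}{n_2-3j}\Big)^{3j}\Big(\frac{n\pi_3}{n_3-j}\Big)^{j}.$$
When the old counts satisfy (3.1), each base is at most $1+C/j$; for the first base we use $n\pi_1\ge cj^2L$. The ratio is then at most $C$. Summing over such counts gives
$$\tfrac12P(E_{o,t})\le CP(F_{o,t}).$$

A sample belongs to at most $C$ of the events $F_{o,t}$, so $\sum_{o,t}P(E_{o,t})\le C$. By Markov's inequality and a union bound over the $O(L)$ values of $j$, with probability $1-O(1/L)$ at most $L^2$ of the events $E_{o,t}$ occur for each $j$. On $\mathcal E$, the corresponding balls of radius $\sqrt p\,s=\sqrt p\,Ls_j$ cover $W_j$. Each is covered by $L^C$ balls of radius $s_j$. ∎

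## 4. Constructing small certificates

Each construction refines $B$ in $O(L)$ stages. At the stage with parameter $j$, every cell that is not closed will meet $W_{j'}$ for some $j'\lesssim j$. By Theorem 3.2, these cells meet a union of $L^C$ balls of radius $s_j$, and there are none unless $j\gtrsim n\varepsilon$.

In the three constructions, a stage will cost, up to logarithmic factors,
$$jR_j^p,\qquad R_j^p,\qquad 1+R_j^{p-1}/j\tag{4.1}$$
nodes. Each expression is nondecreasing for $j\le n^{1/3}$ and nonincreasing afterwards. For $j\gtrsim n\varepsilon$, it is therefore $\lesssim$ its value at $j=n\bar\varepsilon$. These values are the upper bounds in Theorem 2.1.

### 4.1. SOS-1 branching

At stage $m=1,2,4,\dots$, with $m\le n$, we branch on the pairs $(r_i^+,r_i^-)$, $i\le m$, whose hyperplanes $\{r_i=0\}$ meet the interior of the current cell. By Lemma 3.1(b), each resulting cell $Q$ has diameter at most $CL/m$. Thus at most $j=CnL/m$ of the hyperplanes $\{r_i=\pm\Gamma\}$, $i\le n$, meet it.

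Next we branch on $(z_i,\mu_i)$ for every untreated $i$ with $|r_i|\ge\Gamma$ throughout $Q$. The child $\mu_i=0$ is closed, and we continue with $z_i=0$. If the final node is not closed, at least $q$ observations have $|r_i|<\Gamma$ somewhere in $Q$. Hence $Q\subset W_j$.

A ball of radius $2s_j$ meets $C(ms_j+L)\lesssim R_j$ of the first $m$ hyperplanes. So $\lesssim R_j^p$ cells survive. At the next stage, each is cut by $O(L)$ hyperplanes into $O(L^p)$ subcells. In each subcell at most $j$ further indicators are fixed, since their hyperplanes $\{r_i=\pm\Gamma\}$ must meet $Q$. This gives the first cost in (4.1). The initial stage costs $O(n)$ nodes.

After the last stage, $\lesssim1$ cells remain. For each, let $U$ index the $O(L)$ observations with a hyperplane $\{r_i=\pm\Gamma\}$ that meets it. For $i\in U$ the sign of $r_i$ is constant on the cell, so branching on $(r_i^+,r_i^-)$ leaves one feasible child. Branch there on $(\mu_i,\bar\mu_i)$, and in the child $\bar\mu_i=0$ on $(z_i,\mu_i)$. The three outcomes are
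$$|r_i|\le\gamma;\qquad |r_i|\ge\gamma\ \text{ and }\ z_i=0;\qquad |r_i|=\gamma.$$

The corresponding arrangement in $(\beta,\gamma)$-space has $O(L^{p+1})$ faces. By Lemma 3.1(a), each face is compatible with at most $3^{p+1}$ sequences of outcomes. Treating all of $U$ therefore takes $\lesssim1$ nodes. At the end, any relaxed point with $\gamma<\Gamma$ has $|r_i(\beta)|<\Gamma$ whenever $z_i>0$. This contradicts $\sum_i z_i=q$, so every leaf is closed.

### 4.2. Cuts on one observation

Let $j$ decrease through the powers of two from about $n$ to $1$. At stage $j$, bisect the surviving cells along the coordinate axes into cubes of side comparable to $j/n$. The inequality $z_i\le0$ is a 1-cut whenever $|r_i|\ge\Gamma$ throughout the cube. By Lemma 3.1(b), a cube that is not closed lies in $W_{C(j+L)}$. There are $\lesssim R_j^p$ such cubes, which is the second cost in (4.1).

At $j=1$, split each remaining cube along the $O(L)$ hyperplanes $\{r_i=\pm\Gamma\}$ that meet its interior. In each full-dimensional piece, the cuts eliminate every observation that is an outlier at an interior point. Fewer than $q$ observations remain, so the piece is closed.

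### 4.3. Cuts on two observations

We now use flat boxes. Let $j$ decrease through the powers of two in $[1,n/L^4]$, and put
$$h_1=s_j,\qquad h_l=\frac jn\max\big\{1,\min(R_j,\ jR_j^{2-l})\big\},\quad l=2,\dots,p.$$
The first coordinate is the intercept. We have
$$h_1=h_2=s_j,\qquad \frac jn\le h_l\le s_j,\qquad\prod_{l\ge2}\frac{nh_l}j=\min(R_j^{p-1},j).\tag{4.2}$$
Each $h_l$ is nondecreasing in $j$ and changes by a bounded factor when $j$ is halved. At stage $j$, bisect the surviving boxes until their half-sides lie in $(h_l/2,h_l]$. The first stage has $\lesssim1$ boxes.

**Lemma 4.1.** *With probability tending to one, the following holds for every stage-$j$ box, with center $o$. If $z\in[0,1]^n$ satisfies all cuts $z_i\le0$ and $z_i+z_{i'}\le1$ for this box, then*
$$\sum_i z_i\le q-D_\varepsilon(o)+L^C\big(ns_j\|o\|+j\big).$$

**Proof.** Let $t$ be the least multiple of $1/n$ with $t\ge\Gamma$. Write $r_i=r_i(o)$ and put
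$$H=pLs_j\le t,\qquad d(u,\tilde u)=\sum_{l\ge2}h_l|u_l-\tilde u_l|,$$
where the coordinates of $u$ are numbered $2,\dots,p$.

*Reduction to a band around a Lipschitz function.* The cut $z_i\le0$ is valid if $|r_i|>t+H$. The cut $z_i+z_{i'}\le1$ is valid if
$$r_i\ge0>r_{i'}\quad\text{and}\quad r_i-r_{i'}>2t+d(u_i,u_{i'}),$$
because the intercept cancels in a difference of residuals. These pairs form a bipartite graph, so the polytope defined by these cuts is integral. Hence $\sum_i z_i\le|I|$ for some set $I$ of observations that violates none of them. Define
$$\phi(u)=\max\Big\{-H,\ \max_{i\in I,\ r_i\ge0}\big(r_i-t-d(u,u_i)\big)\Big\}.$$
Then $|\phi|\le H$, and $\phi$ is 1-Lipschitz for $d$. For $i\in I$ with $r_i\ge0$, the definition gives $r_i-\phi(u_i)\le t$. For $i\in I$ with $r_i<0$, the cuts give $r_i-\phi(u_i)\ge-t$. The other two bounds follow from $H\le t$. Thus all of $I$ lies in
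$$S_\phi=\{(x,y):\|u\|_\infty\le L,\ |y-x'o-\phi(u)|\le t\}.$$

*Counting points in the band.* By (3.2),
$$n\big(P(S_\phi)-P(S_0)\big)\le CnH(\|o\|+H)\lesssim ns_j\|o\|+j.$$
We bound the fluctuations by chaining, first for fixed $o,t,j$. Let $\delta$ run through $j/n,2j/n,4j/n,\dots$, stopping at the first value that is at least $H$.

Divide $[-L,L]^{p-1}$ into a grid of $O(M_\delta)$ cells of $d$-diameter at most $\delta$, where
$$M_\delta=\prod_{l\ge2}(1+Lh_l/\delta).$$
On each cell, let $\phi_\delta$ be the value of $\phi$ at the center, rounded to a multiple of $\delta$. At the last scale take $\phi_\delta=0$. Then $|\phi-\phi_\delta|\le2\delta$. Values on adjacent cells differ by $O(\delta)$, so there are at most $\exp(C(M_\delta+L))$ possible functions $\phi_\delta$.

By (4.2), $M_\delta\lesssim j$. Since $\delta\lesssim h_2$, we also have
$$n\delta M_\delta\lesssim nh_2\prod_{l\ge3}(nh_l/j)\le j^2.$$
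The bands of $\phi_\delta$ and $\phi_{2\delta}$ differ on a set of probability $O(\delta)$. By Bernstein's inequality and a union bound over the pairs of functions, the difference of their counts deviates from its mean by at most
$$C\Big(\sqrt{n\delta(M_\delta+L)}+M_\delta+L\Big)\lesssim j.$$
At the finest scale, $S_\phi$ and $S_{\phi_\delta}$ differ only within $2\delta$ of the two edges of $S_{\phi_\delta}$. This region has probability $O(j/n)$ and, by the same bound, contains $\lesssim j$ observations.

The failure probability can be made smaller than any fixed power of $1/n$. We may therefore take a union over the polynomially many $o,t,j$. Summing over the $O(L)$ scales gives
$$|I|\le N(o,t)+L^C(ns_j\|o\|+j).$$
Finally, $N(o,t)\le q-D_\varepsilon(o)+CL$ by Lemma 3.1. ∎

Suppose that a stage-$j$ box is not closed. Lemma 3.1(e) gives $\|o\|\lesssim\sqrt{D_\varepsilon(o)/n}+n^{-1/3}$. Since $s_j\le\sqrt{j/n}$ and $R_j\le n^{1/3}$, Lemma 4.1 yields
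$$D_\varepsilon(o)\lesssim\sqrt{jD_\varepsilon(o)}+j,\qquad\text{and hence}\qquad D_\varepsilon(o)\lesssim j.$$
By Theorem 3.2 and (4.2), the number of such boxes is
$$\lesssim\frac{s_j^p}{h_1\cdots h_p}=\max\big(1,R_j^{p-1}/j\big).$$
This is the third cost in (4.1). At $j=1$ we finish as in Section 4.2. All upper bounds of Theorem 2.1 are now proved.

## 5. Lower bounds on the size of certificates

### 5.1. Points that almost solve the problem

Let $t$ be the largest multiple of $1/n$ strictly below $\Gamma$. For $\beta\in B$, let $\omega(\beta)$ be the point with coefficients $\beta$, with $\gamma=t$, and with
$$z_i=\mathbf 1\{|r_i|\le t\},\quad r_i^\pm=(\pm r_i)_+,\quad\mu_i=(|r_i|-t)_+,\quad\bar\mu_i=(t-|r_i|)_+.$$
It satisfies every constraint of (2.1) except $\sum_i z_i=q$. Given a tree whose leaves are closed, we can therefore follow $\omega(\beta)$ from the root to a leaf.

At level 0, this path must fix more than $n-q$ indicators at zero. Otherwise we could raise the unfixed indicators until their total with the others is $q$, and the leaf would not be closed. Thus $T_0>n-q$. Together with $T_k\ge1$, this proves all the lower bounds when $\varepsilon>L^{-3}$.

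From now on let $\varepsilon\le L^{-3}$. Put $\rho=\max(\sqrt\varepsilon,\rho_n)\approx\sqrt{\bar\varepsilon}$, and let $K_0\subset B$ be the open ball of radius $\rho$ around zero. By Lemma 3.1(c) and (e),
$$q-\Delta\le N(\beta,t)<q\quad(\beta\in K_0),\qquad\text{where }\Delta=\lceil Cn\rho^2\rceil.\tag{5.1}$$

Since $\rho L\to0$, at most one of the three hyperplanes $\{r_i=-t\}$, $\{r_i=0\}$, $\{r_i=t\}$ meets $K_0$. Call it $H_i$ when it exists. Each permitted branching thus divides the points $\omega(\beta)$, $\beta\in K_0$, along at most one hyperplane. Consequently, up to a null set, $K_0$ is partitioned into open convex sets $K_v$, indexed by the leaves, with
$$\omega(\beta)\in X(v)\qquad(\beta\in K_v).$$

### 5.2. The formulation without cuts on the observations

Choose $c\rho^{-p}$ points of $\bigcup_vK_v$ at mutual distances at least $C_1\rho^2$, where $C_1$ is a large constant. For a chosen point $\beta$, let $V(\beta)=\{i:|r_i(\beta)|>t\}$. Let $Z(\beta)\subset V(\beta)$ index the indicators fixed at zero on its path.

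We saw that $|Z(\beta)|>n-q$. By (5.1), $|V(\beta)\setminus Z(\beta)|\le\Delta$. If $\tilde\beta$ is another chosen point, Lemma 3.1(d) gives $|V(\beta)\setminus V(\tilde\beta)|\ge2\Delta$ for large $C_1$. Hence
$$|Z(\beta)\setminus V(\tilde\beta)|\ge\Delta.$$
None of these indicators is fixed at zero on the path of $\tilde\beta$. So the last $\Delta$ nodes on the path of $\beta$ belong to no other chosen path. It follows that
$$T_0\ge c\Delta\rho^{-p}\ge cn\rho^{2-p},$$
which completes the proof of Theorem 2.1(a).

### 5.3. Cuts on at most $k$ observations

We bound the volume of $K_v$. Suppose that many hyperplanes cross $K_v$ without staying close to any other hyperplane. We will show that all their indicators can then be increased slightly, in a way that no $k$ observations detect.

Consider a rectangular box
$$Q=\Big\{o+\sum_lh_l\xi_lv_l:\ \xi\in[-1,1]^p\Big\}\subset K_0,$$
where $v_1,\dots,v_p$ are orthonormal and $h_1$ is the largest half-side. When $H_i$ meets $Q$ and is not parallel to $v_1$, write its equation as
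$$\xi_1=\alpha_{i1}+\sum_{l\ge2}\alpha_{il}\xi_l.$$
Call $i$ *transversal* if $H_i=\{r_i=t\}$ and $\|\alpha_i\|_1\le1/2$. Call it *$\delta$-isolated* if $\|\alpha_i-\alpha_{i'}\|_\infty\ge\delta$ for every other $H_{i'}$ that meets $Q$.

**Lemma 5.1.** *With probability tending to one, every convex $K\subset K_0$ with $\operatorname{vol}K\ge\rho^{2p}$ contains a box $Q$ with $\operatorname{vol}Q\ge c\operatorname{vol}K$, such that no $H_i$ is parallel to $v_1$ and at least $cnh_1$ observations are transversal and $\delta$-isolated, where*
$$\delta=c\Big(\frac{\operatorname{vol}Q}{nh_1^{p+1}}\Big)^{1/p}\le1.$$

**Proof.** By John's theorem, $K$ contains a box of volume at least $c\operatorname{vol}K$. Its half-sides lie between $c\rho^{p+1}$ and $\rho$. Shrink it by one half, and round its center, frame and sides to nets of mesh $n^{-C}$. We may thus take $Q$ from a deterministic family of $n^{O(1)}$ boxes, each with $h_1\ge c\rho^2$. Then $nh_1\ge cn^{1/3}$, which also gives $\delta\le1$.

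Almost surely no hyperplane is parallel to the first axis of a box in this family. There are $O(n)$ possible values of $t$. It suffices to treat a fixed $Q$ and $t$, with failure probability $Ce^{-cnh_1}$. We ignore observations with $\|x_i\|>L$, since there are none on $\mathcal E$.

An observation has a hyperplane meeting $Q$ with probability at most $Ch_1$. It is transversal if $x_i$ is within a small fixed angle of $\pm v_1$, $\|x_i\|\le C$, and $|r_i(o)-t|\le ch_1$. This has probability at least $ch_1$. By Chernoff's bound, with the required probability at most $C_2nh_1$ hyperplanes meet $Q$ and at least $c_2nh_1$ observations are transversal.

Next we bound the probability that $\alpha_i$ falls in a given cube of side $2\delta$. Fix $t'\in\{-t,0,t\}$, and let $\zeta$ be independent and uniform on $[1,2]$. The hyperplane $\{r_i=t'\}$ is $\{a'\beta=b\}$, where $(a,b)=\zeta(x_i,y_i-t')$. This vector has density at most $Ce^{-\|a\|^2/8}$.

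Given $a'v_1$, the condition on $\alpha_i$ confines each $a'v_l$, $l\ge2$, to an interval of length $2\delta h_1|a'v_1|/h_l$. Given $a$, it confines $b$ to an interval of length $2\delta h_1|a'v_1|$. Integrating, and summing over $t'$, bounds the probability by
$$\pi=C\delta^ph_1^{p+1}/\operatorname{vol}Q.$$
Choose the constant in $\delta$ so that $C_2n\pi\le c_2/8$.

Reveal the observations in order. While at most $C_2nh_1$ hyperplanes have met $Q$, the next observation has conditional probability at most $c_2h_1/8$ of producing a vector within $\delta$ of an earlier one. By comparison with a binomial variable, at most $c_2nh_1/4$ observations do so, with the required probability. The same holds in the reverse order. At least $c_2nh_1/2$ transversal observations are therefore isolated. ∎

**Lemma 5.2.** *Let $Q\subset K_v$ be a box from Lemma 5.1, and let $\mathcal G$ index its transversal $\delta$-isolated observations. Put $\eta=1/2$ if $k=1$, and $\eta=\delta/(4pk)$ if $k\ge2$. If $|\mathcal G|\eta/8\ge\Delta$, then $v$ is not closed at level $k$.*

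**Proof.** Let $\bar\omega$ be the mean of $\omega(\beta)$ for $\beta$ uniform on $Q$. By (5.1), its indicators sum to a number in $[q-\Delta,q)$. Choose $g_i\in[0,\eta/8]$ for $i\in\mathcal G$, and $g_i=0$ otherwise, so that $\sum_i(\bar z_i+g_i)=q$. Let $\hat\omega$ be $\bar\omega$ with each $\bar z_i$ replaced by $\bar z_i+g_i$.

Fix a set $J$ of at most $k$ observations. We construct a distribution on $X(v)$ whose mean agrees with $\hat\omega$ in the coordinates $(\beta,\gamma,(w_i)_{i\in J})$.

*The distribution.* Draw $\beta$ uniformly from $Q$. The hyperplanes $H_i$, $i\in J$, divide the chord of $Q$ through $\beta$ in direction $v_1$ into segments. Move $\beta$ to one of the two endpoints of its segment, with the probabilities that preserve its conditional mean. Call the result $\tilde\beta$.

For $i\in J$, the functions $r_i^\pm,\mu_i,\bar\mu_i$ are affine on each closed segment. Their means are therefore unchanged, as are those of $\beta$ and $\gamma$. Almost surely, $z_i$ changes only when $|r_i(\beta)|>t$ and $|r_i(\tilde\beta)|=t$, and it then rises from zero to one. Let $G_i$ be the probability of this event.

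*The gain.* We claim that $G_i\ge\eta/8$ for $i\in J\cap\mathcal G$. Suppose $i'\in J\setminus\{i\}$ and $H_{i'}$ meets $Q$. The difference between the $\xi_1$-coordinates of the two hyperplanes is an affine function $\psi(\xi_2,\dots,\xi_p)$. One of its coefficients has absolute value at least $\delta$.

If some slope of $\psi$ is at least $\delta/(2p)$ in absolute value, then
$$P(|\psi|<\eta)\le2p\eta/\delta=1/(2k).$$
Otherwise the constant term is at least $\delta$ in absolute value, and $|\psi|\ge\delta/2\ge\eta$ on the whole cube.

Thus, on at least half of the chords, no other hyperplane of $J$ lies within $\eta$ of $H_i$ in the coordinate $\xi_1$. For $k=1$ this holds on every chord. By transversality, the ends of the chord are at distance at least $1/2\ge\eta$ from $H_i$. On these chords, the segment adjacent to $H_i$ on the side $r_i>t$ has conditional probability at least $\eta/2$. Half of that mass moves to $H_i$, which proves the claim.

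*Matching the means.* We now have $G_i\ge g_i$ for all $i\in J$. Start from $\omega(\tilde\beta)$. Whenever $z_i$ has risen, for $i\in J$, retain the value one with probability $g_i/G_i$, and otherwise reset it to zero.

The resulting point still lies in $X(v)$. Indeed, a reset preserves the SOS-1 constraints. Also, $H_i$ meets the open set $K_v$, so the path to $v$ has not branched on $z_i$. The mean of $z_i$ is now exactly $\bar z_i+g_i$, as required.

Since $J$ was arbitrary, $\hat\omega$ satisfies all $k$-cuts. These include the branching constraints and every linear constraint of the relaxation except $\sum_i z_i=q$, which holds by construction. As $\hat\omega$ has $\gamma=t<\Gamma$, the node is not closed. ∎

We can now complete the proof of Theorem 2.1. Let $v$ be a closed leaf with $\operatorname{vol}K_v\ge\rho^{2p}$. The two lemmas give $cnh_1\eta\le\Delta$, that is,
$$h_1\eta\le C\rho^2.$$

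For $k=1$ we obtain $\operatorname{vol}K_v\le Ch_1^p\le C\rho^{2p}$. Since $\operatorname{vol}K_0=c\rho^p$, it follows that $T_1\ge c\rho^{-p}$. This proves part (b).

For $k\ge2$, substituting the values of $\eta$ and $\delta$ gives
$$\Big(\frac{\operatorname{vol}Q}{nh_1}\Big)^{1/p}\le Ck\rho^2.$$
As $h_1\le\rho$, we obtain $\operatorname{vol}K_v\le Ck^pn\rho^{2p+1}$. Leaves of volume less than $\rho^{2p}$ also satisfy this bound. Hence
$$T_k\ge\frac{c}{k^p\,n\,\rho^{p+1}},$$
which proves part (c). ∎

**Remark 1.** All points in the distributions of Lemma 5.2 satisfy the implication $z_i=0\Rightarrow|r_i|\ge\gamma$. The lower bounds for $k\ge1$ therefore persist if this implication is added to the definition of $X(v)$. It is the LQS analogue of the arrangement constraint of Meng, Gómez and Mazumder (2026).

## 6. Conclusions

For the model of Section 2, and up to logarithmic factors, we have established the following.

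1. An exact certificate for the BM formulation takes $n^{(p+1)/3}$ nodes. Given the optimal value, an explicit SOS-1 branching rule attains this size.
2. Cuts on boundedly many observations save a factor of $n$, and pairwise incompatibility cuts already achieve the whole saving. They close the gap with polylogarithmically many nodes when $p=2$. For general $p$, that many nodes suffice for a gap of $n^{-2/(p+1)}$.
3. For $p\ge3$, exact certificates of polylogarithmic size in our framework need cuts involving $k\gtrsim n^{(p-2)/(3p)}$ observations.

The lower bounds do not cover general disjunctions on many indicators or extended variables that couple observations. We have also not treated growing $p$ or asymmetric contamination.
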